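# Risk Bounds from Out-of-Fold Leverages for the Regression Approach to Structured Output Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the ridge regression predictor for structured outputs can be evaluated on its own training set, with exponential confidence and with no assumption on the distribution or the kernels. Split the $m$ examples into $k$ folds, and multiply each training residual by one plus the leverage of its input relative to the other folds. The resulting empirical risk bounds the prediction risk, up to a factor arbitrarily close to one and an additive term of order $k\ln(1/\delta)/m$. No norm, dimension or $\ln m$ appears. For $k=1$ and a normalized kernel, this empirical risk is a multiple of the training error. For $k=m$, it is the leave-one-out error. We prove that the weights on the residuals are optimal, and that the factor $k$ is optimal up to logarithms. In particular, the leave-one-out error itself admits no bound with remainder $O(\ln(1/\delta)/m)$.

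## 1. Introduction

The regression approach to structured output prediction (Cortes et al., 2007) embeds the outputs in a Hilbert space, fits a linear operator $\mathbf W$ by ridge regression, and predicts the output with the nearest embedding. Giguère et al. (2013) showed that the quadratic loss controls the prediction loss. Their Theorem 4 then states, for all $\mathbf W$, a risk bound of order
$$\frac1m\Big(\text{total training loss}+\|\mathbf W\|^2+\ln\frac1\delta\Big),$$
whose minimizer is a ridge predictor. The dimension is absent because the effects of a Gaussian posterior on the empirical and true risks are made to cancel. That cancellation rests on a misnormalized integral, and the uniform statement is false (Section 5). We ask whether such a bound nevertheless holds *for its own minimizer*. More generally, what does the ridge predictor pay for being evaluated on the examples that trained it?

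We show that the bound holds for the minimizer, with other constants and without the term $\|\mathbf W\|^2$. The price of reusing an example is an explicit inflation of its residual. This inflation can be lowered towards the one given by the leave-one-out formula, and we determine, up to logarithms, what that costs in confidence.

In expectation, results of this kind are classical. Jaakkola & Haussler (1999) bound leave-one-out errors by correcting training predictions with the kernel diagonal, and Zhang (2003) and Mourtada & Rosasco (2022) derive expected risk bounds from leave-one-out arguments. As the latter authors point out, such arguments generally give no deviation bounds. Aden-Ali et al. (2023) obtain deviation bounds from them in realizable problems, but for an aggregate of predictors trained on prefixes of the sample.

For the ridge predictor itself, uniform convergence pays a squared norm times powers of $\ln m$ (Srebro et al., 2010). The optimal bounds for uniformly $\gamma$-stable algorithms pay $\gamma\ln(1/\delta)$ (Nguyen-Cung & Nguyen, 2026), which does not vanish when the parameter $C$ below is fixed. Estimates based on generalized cross-validation are precise, but need concentration assumptions on the features (Misiakiewicz & Saeed, 2024). To our knowledge, even the simplest consequence of our bounds is new: the rate $(\|\mathbf W\|^2+\ln(1/\delta))/m$ for the clipped risk of unmodified ridge regression on realizable data.

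Our proof counts the subsets of a sample that are badly predicted once deleted. Passing from such counts to tail bounds is a known device in scenario optimization (Campi & Garatti, 2008), and Hanneke & Kontorovich (2026) count deletions to obtain sharp margin bounds for the realizable SVM. Ridge regression has no sparse support set, so we count with entropy. We borrow the linear tilts of stochastic localization (Eldan, 2020) and the method of special concave functions (Burkholder, 1984).

## 2. From Structured Output Prediction to Counting

Let $X:\mathcal X\to\mathcal H_{\mathcal X}$ and $Y:\mathcal Y\to\mathcal H_{\mathcal Y}$ be measurable feature maps into separable Hilbert spaces, with kernels $K_{\mathcal X}$ and $K_{\mathcal Y}$. Neither needs to be bounded. The examples $(x_1,y_1),\dots,(x_m,y_m)$ are drawn independently from an arbitrary distribution $D$. For a fixed $C>0$, the ridge predictor $\mathbf W^*$ minimizes
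$$C\sum_{i=1}^m\|Y(y_i)-\mathbf WX(x_i)\|^2+\|\mathbf W\|^2,$$
where $\|\mathbf W\|$ is the Hilbert–Schmidt norm. Write $\ell(x,y)=\|Y(y)-\mathbf W^*X(x)\|^2$ and $\ell_i=\ell(x_i,y_i)$.

The predicted output is one whose embedding is nearest to $\mathbf W^*X(x)$. We consider prediction losses with $L(y,y')\le\min\{1,\frac12\|Y(y)-Y(y')\|^2\}$. By the triangle inequality (Giguère et al., 2013, Lemma 1), the prediction risk is at most the *clipped risk*
$$R\stackrel{\rm def}=\mathop{\mathbf E}_{(x,y)\sim D}\min\{1,2\ell(x,y)\}.$$

Fix a partition of $\{1,\dots,m\}$ into $k$ folds of size $n=m/k$. For $i$ in the fold $I$, define the *out-of-fold leverage*
$$\kappa_i\stackrel{\rm def}=\langle X(x_i)|\mathbf G_I^{-1}X(x_i)\rangle,\qquad \mathbf G_I\stackrel{\rm def}=\frac1C\mathbf I+\sum_{j\notin I}X(x_j)X^\dagger(x_j).$$
It can be computed from the input kernel. If $\mathbf K$ is the kernel matrix of the inputs outside $I$ and $\mathbf k_i=(K_{\mathcal X}(x_j,x_i))_{j\notin I}$, then
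$$\kappa_i=C\left[K_{\mathcal X}(x_i,x_i)-\mathbf k_i^\intercal(\mathbf K+\mathbf I/C)^{-1}\mathbf k_i\right].$$
Our empirical risk is
$$\widehat R_k\stackrel{\rm def}=\frac2m\sum_{i=1}^m(1+\kappa_i)^2\ell_i .$$
The residuals are always those of $\mathbf W^*$, trained on all $m$ examples. The folds only determine the weights. We have $\widehat R_m\le\widehat R_k\le\widehat R_1$, and by the Sherman–Morrison formula $\widehat R_m$ is the leave-one-out error for the loss $2\ell$.

We now reduce risk bounds to a deterministic scalar statement. Given vectors $z_1,\dots,z_N$ of a Euclidean space, real labels $t_1,\dots,t_N$, and a set $A\subseteq[N]$ of deleted indices, let
$$w_A=\operatorname*{argmin}_w\sum_{j\notin A}(t_j-\langle w|z_j\rangle)^2+\|w\|^2,\qquad r_j(A)=t_j-\langle w_A|z_j\rangle. \tag{1}$$
Write $t_+=\max\{t,0\}$. A number $\eta>0$ and a continuous function $\omega\ge0$ satisfy the *counting inequality* if, for all such data,
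$$\sum_{A\subseteq[N]}\ \prod_{j\in A}\eta\Big(1-e^{-r_j(A)_+^2}\Big)\prod_{j\notin A}e^{-\eta\,\omega(\|z_j\|^2)\,r_j(A)_+^2}\le1. \tag{2}$$

**Lemma 1.** *Suppose that $(\eta,\omega)$ satisfies the counting inequality. Then, for any $\epsilon>0$, with probability at least $1-\delta$,*
$$R\le(1+\epsilon)^2\left[\frac{2+\epsilon}m\sum_{i=1}^m\omega(\kappa_i)\ell_i+\frac{2k}{\eta\epsilon m}\ln\frac{1+\epsilon}{\epsilon\delta}\right].$$

*Proof.* Fix a fold $I$ and condition on the examples outside it. Let $\mathbf W_0$ be their ridge predictor. Up to an additive constant, the full objective divided by $C$ is
$$\sum_{i\in I}\|Y(y_i)-\mathbf WX(x_i)\|^2+\|(\mathbf W-\mathbf W_0)\mathbf G_I^{1/2}\|^2 .$$
Fix $g\in\mathcal H_{\mathcal Y}$, and map each example to $z=\mathbf G_I^{-1/2}X(x)$ and $t=\langle g|Y(y)-\mathbf W_0X(x)\rangle$. Then $\|z_i\|^2=\kappa_i$ for $i\in I$. The normal equations are linear in the labels, so problem (1) trained on $I$ has residual function $r_g(x,y)=\langle g|Y(y)-\mathbf W^*X(x)\rangle$. Put
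$$P_g=\eta\,\mathbf E_D\big(1-e^{-(r_g)_+^2}\big),\qquad T_g=\eta\sum_{i\in I}\omega(\kappa_i)\,r_g(x_i,y_i)_+^2 .$$

Apply (2) to $n+l$ independent examples, keep the terms with $|A|=l$, and take expectations. This gives $\binom{n+l}{l}\mathbf E[P_g^le^{-T_g}]\le1$. Multiply by $\theta^l$, where $0<\theta<1$, use $\binom{n+l}l\ge n^l/l!$, and sum over $l\ge0$:
$$\mathbf E\,e^{\theta nP_g-T_g}\le\frac1{1-\theta}. \tag{3}$$

If $Z\sim\mathcal N(0,\alpha\ell/2)$, then
$$\mathbf EZ_+^2=\frac{\alpha\ell}4,\qquad \mathbf E(1-e^{-Z_+^2})=\frac12\big(1-(1+\alpha\ell)^{-1/2}\big).$$
Draw $g$ from the centered Gaussian of covariance $\frac\alpha2\mathbf I$ on a finite-dimensional subspace. By Jensen's inequality, (3) remains true when its exponent is averaged over $g$. Let the subspaces increase to $\mathcal H_{\mathcal Y}$ and use Fatou's lemma. Then remove the conditioning and average the exponent over the folds, again by Jensen's inequality. We obtain
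$$\mathbf E\exp\left(\frac{\theta\eta m}{2k}\mathbf E_D\big[1-(1+\alpha\ell)^{-1/2}\big]-\frac{\eta\alpha}{4k}\sum_{i=1}^m\omega(\kappa_i)\ell_i\right)\le\frac1{1-\theta}.$$
Choose $\theta=1/(1+\epsilon)$ and $\alpha=2\epsilon(2+\epsilon)$. By concavity and monotonicity, $1-(1+\alpha\ell)^{-1/2}\ge\frac\epsilon{1+\epsilon}\min\{1,2\ell\}$. Markov's inequality gives the lemma. □

We next reduce (2) to a statement about one example. By a *law* we mean a finitely supported distribution $\nu$ of a pair $(\xi,r)\in\{0,1\}\times\mathbb R$ such that $r>0$ whenever $\xi=1$. Here $\xi$ indicates deletion and $r$ is a residual. Let $\mu=\nu(\xi=1)$, and let $h$ be the binary entropy in nats.

Consider a function $\phi$ that vanishes on $(-\infty,0]$ and is positive elsewhere, and a function $\psi\ge0$. Define
$$\Psi(\nu)=h(\mu)+\mathbf E[\xi\ln\phi(r)]-\mathbf E[(1-\xi)\psi(r)],\qquad \Gamma(\nu)=-\operatorname{Cov}\big((1-\xi)r,\,r\big),$$
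with $0\ln0=0$. For a function $\Xi$ of laws and a function $f$ of $(\xi,r)$, let
$$Q_\nu(f)=-\frac{d^2}{dt^2}\,\Xi\big((1+t(f-\mathbf Ef))\,\nu\big)\Big|_{t=0}.$$
Where $\Xi$ is concave and smooth, $Q_\nu$ is a positive semidefinite quadratic form.

Let $\Xi$ be concave, and continuous on the laws carried by any fixed finite set. We call it a *$\kappa$-certificate for $(\phi,\psi)$ with slack $s$* if:

1. $\Xi(\nu)\le s\mu$ for every law $\nu$.
2. Whenever $\Psi(\nu)>\Xi(\nu)$, the function $\Xi$ is smooth near $\nu$ among laws with the same support, and $Q_\nu(r)>\kappa\Gamma(\nu)$.

**Lemma 2.** *In problem (1), suppose that each $(\phi_j,\psi_j)$ has a $\kappa_j$-certificate $\Xi_j$ with slack $s_j$, where $\kappa_j>0$ and $\kappa_j\ge\|z_j\|^2$. Then*
$$\sum_{A\subseteq[N]}\ \prod_{j\in A}e^{-s_j}\phi_j(r_j(A))\prod_{j\notin A}e^{-\psi_j(r_j(A))}\le1 .$$

*Proof.* The nonzero terms come from the family $\mathcal A$ of sets $A$ with $r_j(A)>0$ for all $j\in A$. A distribution $p$ on $\mathcal A$, of entropy $H(p)$, induces a law $\nu_j$ of $(\xi_j,r_j)=(\mathbf 1_{j\in A},r_j(A))$ for each $j$. We claim that, for every $J\subseteq[N]$ and every $p$ under which $A\setminus J$ is constant,
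$$G_J(p)\stackrel{\rm def}=H(p)+\sum_{j\in J}\big[\Psi_j(\nu_j)-h(\mu_j)-\Xi_j(\nu_j)\big]\le0. \tag{4}$$
Each bracket is convex in $p$, because $\Psi_j(\nu_j)-h(\mu_j)$ is linear.

We argue by induction on $|J|$. For $J=\emptyset$, we have $H(p)=0$. Otherwise, fix the value of $A\setminus J$ and let $p$ maximize $G_J$ over the corresponding simplex.

Suppose first that $\Psi_j(\nu_j)\le\Xi_j(\nu_j)$ for some $j\in J$. The $j$th bracket is then at most $-h(\mu_j)$. The chain rule for entropy, the convexity of the other brackets, and the induction hypothesis give
$$G_J(p)\le\mathbf E_{\xi_j}\,G_{J\setminus\{j\}}\big(p(\cdot\mid\xi_j)\big)\le0 .$$

Suppose instead that $\Psi_j(\nu_j)>\Xi_j(\nu_j)$ for all $j\in J$. We derive a contradiction. For a vector $z$, let $f=\langle w_A|z\rangle$ and $p_t=(1+t(f-\mathbf Ef))p$, which stays in the simplex for small $|t|$. The second derivative of $H(p_t)$ at zero is $-\operatorname{Var}f$. That of the $j$th bracket is
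$$B_j(z)\stackrel{\rm def}=Q_{\nu_j}\big(\mathbf E[f\mid\xi_j,r_j]\big),$$
a positive semidefinite quadratic form in $z$. Since $p$ is a maximizer, $\sum_{j\in J}B_j(z)\le\operatorname{Var}\langle w_A|z\rangle$ for all $z$. Moreover $\langle w_A|z_j\rangle=t_j-r_j$, so
$$\kappa_j\operatorname{tr}B_j\ge B_j(z_j)=Q_{\nu_j}(r)>\kappa_j\Gamma(\nu_j).$$
Taking traces, we get
$$\mathbf E\|w_A-\mathbf Ew_A\|^2\ge\sum_{j\in J}\operatorname{tr}B_j>\sum_{j\in J}\Gamma(\nu_j). \tag{5}$$
On the other hand, the normal equation of (1) is $w_A=\sum_j(1-\xi_j)r_jz_j$. Hence
$$\mathbf E\|w_A-\mathbf Ew_A\|^2=\sum_{j=1}^N\operatorname{Cov}\big((1-\xi_j)r_j,\langle w_A|z_j\rangle\big)=\sum_{j=1}^N\Gamma(\nu_j).$$
For $j\notin J$, the variable $\xi_j$ is constant, so $\Gamma(\nu_j)\le0$. This contradicts (5) and proves (4).

Finally, take $p(A)$ proportional to the summand in the lemma. The logarithm of the sum then equals
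$$H(p)+\sum_j\big[\Psi_j(\nu_j)-h(\mu_j)-s_j\mu_j\big]\le G_{[N]}(p)\le0.\qquad\square$$

It remains to construct certificates. For a law with $0<\mu<1$, we use the notation
$$a=\mathbf E[r\mid\xi=0],\qquad b=\mathbf E[r\mid\xi=1]>0,\qquad\sigma^2=\operatorname{Var}(r\mid\xi=0),$$
$$d=b-a,\qquad v=\mu(1-\mu),\qquad\beta=1+\kappa,\qquad u=\beta a .$$
A dot denotes the derivative along the tilt with $f=r$. Direct computation gives
$$\dot\mu=vd,\qquad\Gamma=(1-\mu)(\mu ad-\sigma^2)\le vad. \tag{6}$$

## 3. Counting with Gaussian Weights

The first bound has small explicit constants. It uses the weight
$$\omega_1(\kappa)\stackrel{\rm def}=(1+\kappa)^2\,(1+1/\kappa)^{2\kappa},\qquad\omega_1(0)=1.$$
The second factor increases from $1$ to $e^2$ as $\kappa$ goes from $0$ to $\infty$.

### 3.1. The Risk Bound

**Theorem 3.** *For any kernels, any $D$, any $C>0$, any $k$ dividing $m$, and any $\epsilon>0$, with probability at least $1-\delta$,*
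$$R\le(1+\epsilon)^2\left[\frac{2+\epsilon}m\sum_{i=1}^m\omega_1(\kappa_i)\ell_i+\frac{15k}{\epsilon m}\ln\frac{1+\epsilon}{\epsilon\delta}\right].$$

*Proof.* Fix $\kappa>0$. Let $s=2\kappa\ln(1+1/\kappa)$ and $c=e^{s-2}\le1$, and take
$$\phi(t)=1-e^{-ct_+^2},\qquad\psi(t)=c\beta^2t_+^2 .$$
On $(0,\infty)$, the ratio $\phi(t)/t^2$ is strictly decreasing. Also, $\ln\phi$ is concave there, since its derivative $2ct/(e^{ct^2}-1)$ decreases.

Define $F(x)=x$ for $x\le0$, and
$$F(x)=\int_0^x\frac{\kappa\,dt}{\beta e^{t/2}-1}\quad\text{for }x\ge0 .$$
This function is increasing and concave, with $F(\infty)=s$. Set $\Xi=\mu F(\Psi/\mu)$ for $\mu>0$, and $\Xi=\Psi$ for $\mu=0$.

Since $\min\{\Psi,0\}\le\Xi\le\min\{\Psi,0\}+s\mu$, the function $\Xi$ is continuous at $\mu=0$ and satisfies condition 1. It is concave because $\Psi$ is concave and the perspective $(\mu,x)\mapsto\mu F(x/\mu)$ is concave and nondecreasing in $x$.

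For condition 2, suppose that $\Psi>\Xi$. Then $\Psi>0$, which forces $0<\mu<1$, and $\Xi$ is smooth nearby. Put $x=\Psi/\mu>0$. The tangent to $F$ at $x$ shows that $\Xi$ is touched from above by $F'(x)\Psi$ plus a linear function. Since $h''(\mu)=-1/v$, Equation (6) gives
$$Q_\nu(r)\ge F'(x)\,vd^2 .$$
If $a\le0$, then $d>0$ and $Q_\nu(r)>0\ge\kappa\Gamma$.

If $a>0$, then $\psi(a)=-\ln(1-\phi(u))$. Jensen's inequality and the nonnegativity of the binary relative entropy give
$$\Psi\le h(\mu)+\mu\ln\phi(b)+(1-\mu)\ln(1-\phi(u))\le\mu\ln\frac{\phi(b)}{\phi(u)}.$$
Thus $b>u$ and $e^{x/2}<b/u$. It follows that $F'(x)>\kappa/(b/a-1)=\kappa a/d$, so $Q_\nu(r)>\kappa vad\ge\kappa\Gamma$. Hence $\Xi$ is a certificate with slack $s$.

Since $c\le1$, we have $e^{-s}\phi(t)\ge e^{-2}(1-e^{-t_+^2})$. Also $\psi(t)=e^{-2}\omega_1(\kappa)t_+^2$. Apply Lemma 2 and let $\kappa_j\downarrow\|z_j\|^2$. This proves (2) for $(\eta,\omega)=(e^{-2},\omega_1)$. The theorem follows from Lemma 1 and $2e^2<15$. □

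### 3.2. The Case of One Fold

Suppose that $K_{\mathcal X}(x,x)\le1$ and take $k=1$, so that $\kappa_i\le C$. With $\epsilon=1$, Theorem 3 gives
$$R\le\frac{12\,\omega_1(C)}m\sum_{i=1}^m\ell_i+\frac{60}m\ln\frac2\delta. \tag{7}$$
For $C=16/9$, the predictor is the minimizer of the bound stated by Giguère et al. (2013). So (7) answers our first question.

The norm enters only when we compare $\mathbf W^*$ with another predictor. For $C=1$, the optimality of $\mathbf W^*$ turns (7) into
$$R\le\frac{192}m\inf_{\mathbf W}\left(\sum_{i=1}^m\|Y(y_i)-\mathbf WX(x_i)\|^2+\|\mathbf W\|^2\right)+\frac{60}m\ln\frac2\delta,$$
which contains the realizable rate announced in the introduction.

## 4. Counting with Huber Weights

A second certificate removes the factor $(1+1/\kappa)^{2\kappa}$, uniformly in $\kappa$, at the price of a larger constant in the confidence term.

### 4.1. The Risk Bound

**Theorem 4.** *For any kernels, any $D$, any $C>0$, any $k$ dividing $m$, and any $\epsilon\in(0,1]$, with probability at least $1-\delta$,*
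$$R\le e^{8\epsilon}\left[\widehat R_k+\frac{288\,k}{\epsilon^6m}\ln\frac2{\epsilon\delta}\right].$$

*Proof.* Fix $\kappa>0$ and let $\lambda=\epsilon^{5/2}/12$. Let $\chi(t)=t_+^2$ for $t\le\lambda$, and $\chi(t)=2\lambda t-\lambda^2$ for $t\ge\lambda$. This function is convex, nondecreasing, $2\lambda$-Lipschitz, and at most $t_+^2$. Take
$$\phi(t)=\min\{t_+,\lambda\}^2,\qquad\psi(t)=\chi(\beta t).$$
With $M=\mathbf E[(1-\xi)\psi(r)]$ and $F(x)=3\ln(\epsilon+x^{1/3})$, define
$$\Xi=\mu F(M/\mu)+\mu-M+\epsilon(2\mu-\mu^{3/2}),$$
where the first term is zero for $\mu=0$. Since $F$ is concave and $\mu$ and $M$ are linear in the law, $\Xi$ is concave. It is also continuous. From
$$F(x)\le3(\epsilon+x^{1/3}-1)\le3\epsilon+x-1$$
we get $\Xi\le5\epsilon\mu$. This is condition 1 with $s=5\epsilon$.

Suppose that $\Psi>\Xi$. Then $\mu>0$. From $h(\mu)\le\mu-\mu\ln\mu$ and the concavity of $\ln\phi$, we have $\Psi\le\mu\ln(\phi(b)/\mu)+\mu-M$. Comparing with $\Xi$ and using $2\mu-\mu^{3/2}\ge\mu$ gives
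$$\phi(b)>e^\epsilon\big(\epsilon\mu^{1/3}+M^{1/3}\big)^3. \tag{8}$$
In particular, $b^2>\epsilon^3\mu$ and $\mu<\lambda^2/\epsilon^3=\epsilon^2/144$. Hence $1-\mu\ge8/9$ and $e^\epsilon(1-\mu)\ge1$.

Among laws with the same support, $M$ is either always zero or always positive, so $\Xi$ is smooth. The two nonlinear terms of $\Xi$ contribute nonnegatively to $Q_\nu(r)$. The contribution of $-\epsilon\mu^{3/2}$ is
$$\tfrac34\,\epsilon\,\mu^{-1/2}v^2d^2. \tag{9}$$

*Case 1: $u<4\lambda\mu$.* Both $a$ and $\kappa a$ are then less than $4\lambda\mu$, and $4\lambda\mu\le\frac12\epsilon^{3/2}\sqrt\mu$. So $d>\frac12\epsilon^{3/2}\sqrt\mu$. By (9) and (6),
$$Q_\nu(r)>\tfrac38\epsilon^{5/2}v^2d\ge4\lambda\mu\,vd\ge\kappa a\,vd\ge\kappa\Gamma .$$

*Case 2: $u\ge4\lambda\mu$.* Jensen's inequality gives $M\ge(1-\mu)\chi(u)>0$. Let $x=M/\mu$ and $\rho=\epsilon x^{-1/3}$. By (8), $\min\{b,\lambda\}^2>(1+\rho)^3\chi(u)$. Therefore $u<\lambda$, so $\chi(u)=u^2$ and $b>(1+\rho)^{3/2}u$. Consequently,
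$$d>(1+\rho)^{3/2}\kappa a>0. \tag{10}$$
Define
$$\Delta=\frac{\operatorname{Cov}(\psi(r),r\mid\xi=0)}{\mathbf E[\psi(r)\mid\xi=0]}.$$
Since $\psi$ is $2\lambda\beta$-Lipschitz, $\Delta\le2\lambda\beta\sigma^2/u^2$. The hypothesis of this case then gives
$$2\mu a\Delta\le4\lambda\mu\sigma^2/u\le\sigma^2. \tag{11}$$
Along the tilt, $\dot\mu/\mu=b-\mathbf Er$ and $\dot M/M=a+\Delta-\mathbf Er$. The term $\mu F(M/\mu)$ therefore contributes $-x^2F''(x)\,\mu(d-\Delta)^2$ to $Q_\nu(r)$. By (10),
$$-x^2F''(x)=\frac{1+2\rho/3}{(1+\rho)^2}\ge(1+\rho)^{-3/2}\ge\frac{\kappa a}d .$$
Since (9) is strictly positive and $(d-\Delta)^2\ge d(d-2\Delta)_+$, Equation (11) yields
$$Q_\nu(r)>\kappa\mu a(d-2\Delta)_+\ge\kappa(\mu ad-\sigma^2)_+\ge\kappa\Gamma .$$

Thus $\Xi$ is a certificate. Apply Lemma 2 with all labels multiplied by $\lambda$, and let $\kappa_j\downarrow\|z_j\|^2$. Since $\phi(\lambda t)\ge\lambda^2(1-e^{-t_+^2})$ and $\psi(\lambda t)\le\lambda^2\beta^2t_+^2$, we obtain (2) with
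$$\eta=e^{-5\epsilon}\epsilon^5/144,\qquad\omega(\kappa)=e^{5\epsilon}(1+\kappa)^2 .$$
Lemma 1 completes the proof. □

### 4.2. The Case of Several Folds

For a normalized kernel, $\widehat R_1$ inflates the training error by $(1+C)^2$, which is pessimistic under weak regularization. With $k\ge2$, the inflation adapts to the input distribution. If the inputs outside a fold span the feature space, the leverages in that fold stay bounded as $C\to\infty$.

As an illustration, consider a scalar linear model with standard Gaussian inputs of dimension $\gamma m$, coefficients of bounded norm, and Gaussian noise of variance $\sigma_0^2$. Fix $C$, and fix $k$ with $\gamma<1-1/k$. Standard Wishart asymptotics show that the training error tends to $\sigma_0^2(1-\gamma)$ and the leverages tend to $\gamma/(1-1/k-\gamma)$. Hence
$$\tfrac12\widehat R_k\ \longrightarrow\ \sigma_0^2(1-\gamma)\Big(1-\frac{\gamma k}{k-1}\Big)^{-2}.$$
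As $k$ grows, this approaches the true limiting quadratic risk $\sigma_0^2/(1-\gamma)$. So $\widehat R_k$ captures the exact amount of overfitting in this high-dimensional model, although Theorem 4 assumes nothing about the model.

## 5. Negative Results

We first show that the weight $2(1+\kappa)^2$ cannot be lowered at any $\kappa>0$, even for the prediction risk.

**Proposition 5.** *For all $m$, $k$ dividing $m$, $C>0$ and $\zeta>0$, there is a binary problem with zero-one loss such that, with probability at least $1-\zeta$, all $\kappa_i$ equal $C$, $\widehat R_k\le1+\zeta$, and the prediction risk is at least $1-\zeta$.*

*Proof.* Let the input be uniform on $N$ orthonormal vectors, and let the output always be $+$. Embed the outputs as $Y(+)=t$ and $Y(-)=t-\sqrt2$, where $t>0$ and $1<2t^2\le1+\zeta$. For large $N$, the training inputs are distinct with probability at least $1-\zeta$. In that case $\kappa_i=C$ and $\ell_i=t^2/(1+C)^2$, so $\widehat R_k=2t^2$. Every unseen input is mapped to $0$ and decoded as $-$. The prediction risk is thus at least $1-m/N$. □

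The factor $k$ in Theorems 3 and 4 is also necessary, up to logarithms.

**Theorem 6.** *Let $k\ge8$ divide $m$, let $q=\lceil\log_2k\rceil+1$, and let $\zeta>0$. There are a finite-dimensional problem and a value of $C$ such that, with probability at least $k^{-(q+1)^2}/16$,*
$$\widehat R_k\le\zeta\qquad\text{and the prediction risk is at least }\ \frac{k-1}m .$$
*For $k=m$, the probability can be made at least $1/(2m^3)$.*

*Proof.* For a $k$-element subset $T$ of $[k^2]$, let $P_T(x)=\prod_{t\in T}(x-t)$. The vector of the first $q$ power sums of $T$ takes at most $\prod_{i=1}^qk^{2i+1}=k^{q(q+2)}$ values. As in the classical pigeonhole argument for the Prouhet–Tarry–Escott problem, some family $\mathcal T$ containing a fraction at least $k^{-q(q+2)}$ of these subsets shares one such vector. Fix $T_0\in\mathcal T$. By Newton's identities, $P_{T_0}-P_T$ has degree less than $k-q$ for every $T\in\mathcal T$.

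Let $\mathcal Y=\mathbb R$, $Y(y)=y$, and $L(y,y')=\min\{1,\frac12(y-y')^2\}$. With probability $k/m$, an example is *active*: $x$ is uniform on $[k^2]$, with
$$X(x)=(1,x,\dots,x^{k-q-1}),\qquad y=2P_{T_0}(x).$$
Otherwise, its feature vector and its label are zero. Consider three events, each conditioned on the preceding ones.

- Exactly $k$ examples are active. This has probability at least $1/(4k)$, because $k$ is a mode of the binomial count, and that count is below $2k$ with probability at least $1/2$.
- Each fold has at most $q$ active examples. This fails with probability at most $k\binom k{q+1}k^{-q-1}\le k/(q+1)!\le1/2$.
- The active inputs are distinct and form a set $T\in\mathcal T$. This has probability at least $\frac12k^{-q(q+2)}$.

The product of the three probabilities is at least $k^{-(q+1)^2}/16$.

On this event, the unique least-squares fit is $2(P_{T_0}-P_T)$. Its residual $2P_T$ vanishes on $T$ and has absolute value at least $2$ on $[k^2]\setminus T$. Outside each fold there are at least $k-q$ distinct active inputs, whose feature vectors span $\mathbb R^{k-q}$. As $C\to\infty$, the leverages therefore stay bounded while $\mathbf W^*$ tends to the least-squares fit. There are finitely many possible samples, so a single large $C$ gives both $\widehat R_k\le\zeta$ and loss one on all of $[k^2]\setminus T$. That set has probability $(k-1)/m$.

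For $k=m$, use $q=1$ instead. The first two events are then certain. □

Consequently, any distribution-free bound $R\le c_1\widehat R_k+c_2\ln(2/\delta)/m$ whose constants do not depend on $C$ needs $c_2=\Omega(k/\ln^3k)$, however large $c_1$ is. For $k=m$, ridge regression can have an arbitrarily small leave-one-out error and a prediction risk of $1-1/m$, with probability only polynomially small in $m$.

Finally, a standard coupon-collector example shows why our bounds concern the minimizer and not all predictors. Let $N=\lceil2m/\ln m\rceil$, and let $e_0,\dots,e_N$ be orthonormal. Draw $x$ uniformly from $[N]$ and set $X(x)=(e_0+e_x)/\sqrt2$. Let the output always be $+$, with $Y(\pm)=\pm1/\sqrt2$ and zero-one loss. With probability tending to one, some input $j$ is unseen. The predictor $\mathbf W=(e_0-2e_j)^\intercal$ then has zero training loss, squared norm $5$, and prediction risk $1/N\sim(\ln m)/(2m)$.

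This contradicts the $O(1/m)$ bound in Theorem 4 of Giguère et al. (2013). The error is the factor $\sigma^{N_{\mathcal X}}$ in their Equation (6), whose right-hand side tends to zero as $\sigma\to0$ while its left-hand side does not.

## 6. Conclusion

Once inflated by their out-of-fold leverages, the training residuals of ridge regression bound its clipped risk with exponential confidence, for arbitrary distributions and arbitrary input and output kernels. The inflation in Theorem 4 is optimal, and the price of using $k$ folds is linear in $k$ up to logarithms. We have not determined the best dependence on $\epsilon$. It remains open whether the exact weights of Theorem 4 can be combined with the $1/\epsilon$ confidence term of Theorem 3.
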